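# Continuum limits of finite-dimensional Gaussian approximations with shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional Gaussian process (GP) models impose monotonicity or convexity everywhere through linear inequalities on the values at a grid of knots. Refining the grid is expected to improve them, and we determine when it does. First, for isotropic and product Matérn kernels in any dimension, we prove a sharp dichotomy. Let $\nu$ be the smoothness, and let $\kappa=1$ for monotonicity and $\kappa=2$ for convexity. If $\nu>\kappa$, the posterior converges to the constrained GP. If $\nu\le\kappa$, the posterior variance tends to zero with the data held fixed, wherever the data and constraints bound the function. Second, for convexity in dimension one and $\nu<2$, we find the function on which the posterior collapses. It is an explicit maximum entropy interpolant that does not depend on the kernel. Third, we prove the analogous universality theorem for bounded monotone functions in every dimension. It also yields a limit shape for cubical Young tableaux in every dimension.

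## 1 Introduction

Gaussian processes (GPs) are widely used as emulators because they attach an uncertainty to each prediction (Rasmussen and Williams, 2006). In many applications the output is known to be bounded, monotone or convex, and the uncertainty should reflect this knowledge.

Maatouk and Bay (2017) enforce such constraints on the whole input space. They interpolate the process between knots, so that the constraints become finitely many linear inequalities. López-Lopera, Bachoc, Durrande and Roustant (2018) extended the method to general sets of inequalities, and supplied samplers and a constrained likelihood. They treat the number of knots as a numerical parameter, which trades accuracy against cost.

Existing theory supports this view in two ways. The posterior *mode* converges to a constrained spline as the grid is refined (Bay et al., 2016; Bachoc et al., 2022). For smooth kernels the constraint has positive probability, so there is a constrained GP to approximate. This is the setting of López-Lopera et al. (2018) and Bachoc et al. (2019); see Jensen (2026) for eigenfunction expansions. In the other direction, Zhou et al. (2020) showed that certain high-dimensional truncated normal priors move their mass away from the boundary, and linked this to bias on flat regions.

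The method can be run with any kernel, however. Exponential, power-exponential and Matérn 3/2 kernels are standard in Kriging (Roustant et al., 2012). The first two have no monotone paths and the third has no convex paths, so the results above do not give the limit of the posterior *distribution*. A null conditioning event does not settle the question: a random walk bridge conditioned to be positive has the Brownian excursion as its limit.

We obtain three results.

1. The uncertainty survives refinement exactly when the smoothness exceeds the order of the constraint. This covers all dimensions, product kernels and the critical smoothness. Re-estimating the covariance parameters over the usual ranges does not prevent the collapse.
2. Under convexity in dimension one, the limit for rough kernels is explicit, and it can differ from the limit of the mode.
3. Under boundedness and monotonicity, rough kernels share a single limit in every dimension.

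Section 2 fixes the model. Sections 3, 4 and 5 give the three results, and Section 6 discusses what remains open. Supporting lemmas are proved in the appendices.

## 2 Constrained Gaussian models on a grid

### 2.1 Knots and inequality constraints

Let $Y$ be a centred stationary GP on $\mathbb R^d$ with continuous paths, covariance $k$ and spectral density $\hat k$. Let $\mathcal D=[0,1]^d$ and $T_m=\{0,1/m,\dots,1\}^d$. Write $\xi=(Y(t))_{t\in T_m}$, with covariance matrix $\Gamma$. Let $Y_m$ be the interpolant of $\xi$ in the tensor hat basis.

Fix $-\infty\le\ell<u\le\infty$ and sets $I_1,I_2\subset\{1,\dots,d\}$, not both empty. Let $\mathcal E$ consist of the continuous functions on $\mathcal D$ that take values in $[\ell,u]$, are non-decreasing in each variable of $I_1$, and are convex in each variable of $I_2$. The *order* of $\mathcal E$ is $\kappa=2$ if $I_2\neq\emptyset$, and $\kappa=1$ otherwise. Put
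$$D_i^1\xi(t)=m\big[\xi(t+\tfrac{e_i}m)-\xi(t)\big],\qquad D_i^2\xi(t)=m^2\big[\xi(t+\tfrac{e_i}m)-2\xi(t)+\xi(t-\tfrac{e_i}m)\big].$$
Then $Y_m\in\mathcal E$ if and only if
$$\ell\le\xi\le u,\qquad D_i^1\xi\ge0\ \ (i\in I_1),\qquad D_i^2\xi\ge0\ \ (i\in I_2).\tag{1}$$

### 2.2 Observations and covariance functions

The data $(x_i,y_i)_{1\le i\le n}$ are fixed, and $n=0$ is allowed. The posterior $\Pi_m$ is the law of $Y_m$, or of $\xi$, given (1) and $Y_m(x_i)=y_i$ for all $i$. The following condition is assumed throughout.

**Condition 2.1.** The $x_i$ are distinct rational points, and $m\to\infty$ through values for which they are knots. Some $g\in C^\infty(\mathbb R^d)$ interpolates the data and satisfies, on $\mathcal D$,
$$\ell<g<u,\qquad \partial_ig>0\ \ (i\in I_1),\qquad \partial_i^2g>0\ \ (i\in I_2).$$

Each theorem uses one of two conditions on the kernel. We write $\asymp$ for two-sided bounds with constant factors.

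**Condition 2.2.** For some $\nu>0$, either $\hat k(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$ (isotropic type), or $\hat k(\omega)\asymp\prod_i(1+\omega_i^2)^{-\nu-1/2}$ (product type).

**Condition 2.3.** The function $1/\hat k$ is locally bounded, and $|\omega|^{2\kappa+d}\,\hat k(\omega)\to\infty$ as $|\omega|\to\infty$.

Every kernel of isotropic type with $\nu<\kappa$ satisfies Condition 2.3. Constants $c,C>0$ never depend on $m$, which is always taken large.

## 3 Posterior uncertainty under grid refinement

Let $\mathcal O$ be the set of $x\in(0,1)^d$ having a neighbourhood on which the interpolants of the data that belong to $\mathcal E$ are uniformly bounded. If $\ell$ and $u$ are finite, then $\mathcal O=(0,1)^d$. Under monotonicity in all variables, $\mathcal O$ contains the open box between any two ordered design points. Under convexity with $d=1$ and $n\ge3$, it contains the open interval spanned by the design.

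**Theorem 3.1.** *Assume Condition 2.2.*

*(i) If $\nu>\kappa$, then $\Pi_m$ converges weakly in $C(\mathcal D)$ to the law of $Y$ given the data and $Y\in\mathcal E$. At each $x$ outside the design, $\operatorname{var}_{\Pi_m}Y_m(x)$ has a positive limit.*

*(ii) If $\nu\le\kappa$, then $\operatorname{var}_{\Pi_m}Y_m(x)\to0$ for every $x\in\mathcal O$. If $\nu<\kappa$, this variance is $O(m^{-c})$ for some $c>0$.*

Part (i) is routine and is included to show sharpness. For part (ii), we represent the variance by a vector field tangent to the polyhedron (1). The knotwise square of this field, suitably weighted, points into the polyhedron. An upper bound on the flux through the boundary then forces the field to be small.

*Proof of (i).* The paths are $C^\kappa$. The difference between $g$ and the Kriging mean lies in the Cameron–Martin space of $Y$ given the data. Hence every $C^\kappa$ neighbourhood of $g$ has positive conditional probability, and so does $\mathcal E$.

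If $Y\in\mathcal E$, then $Y_m\in\mathcal E$ for all $m$. If $Y\notin\mathcal E$, then $Y_m\notin\mathcal E$ for large $m$, since $\mathcal E$ is closed and $Y_m\to Y$ uniformly. Dominated convergence gives convergence of the laws and of the moments. The limit law at $x$ is absolutely continuous with respect to a non-degenerate normal law, so its variance is positive. ∎

*Proof of (ii).* **Step 1: geometry.** Equip $\mathbb R^{T_m}$ with the norm $\|v\|^2=v^\top\Gamma^{-1}v$. By Lemma A.4(a), there is $\alpha>0$ such that
$$\|vv'\|\le C\|v\|\|v'\|,\qquad |v(t)|\le C\|v\|,\qquad |v(t)-v(t')|\le C|t-t'|^\alpha\|v\|,\tag{2}$$
where the product is taken knot by knot. The restriction to $T_m$ of a fixed smooth function has bounded norm.

Let $V$ be the subspace of vectors vanishing at the design points. Given the data, $\xi=\xi^0+Z$, where $\xi^0$ is the Kriging mean and $Z$ has the standard Gaussian law $\gamma$ of $V$. The constraints (1) define a polyhedron $K\subset V$. Let $\pi=\gamma(\cdot\mid K)$, with density $\varrho$ and expectation $\mathbb E$. Let $\mathbf n$ be the outer unit normal to $K$.

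The vector $h=g-\xi^0$ is the orthogonal projection of $g$ on $V$, so $\|h\|\le C$. By Condition 2.1, $K\supset h+B$, where $B=\{z\in V:\max_t|z(t)|\le cm^{-\kappa}\}$. Set
$$\beta=d\ \text{ (isotropic type)},\qquad \beta=\min(d,\kappa/\nu)\ \text{ (product type)}.$$
Lemmas A.2 and A.4(b) show that every bounded field $w\in H^1(\pi;V)$ satisfies
$$\Big|\int_{\partial K}\langle w,\mathbf n\rangle\varrho\Big|\le m^{\beta/2}(\log m)^C\big(\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_{\rm HS}^2\big)^{1/2}.\tag{3}$$

**Step 2: a tangent field and an inward field.** We may suppose that $x$ is not a design point. Let $Q$ be a cube of small side $\delta$, centred at $x$ and containing no design point. Fix a knot $t_0\in Q$.

Apply Lemma A.1 to the linear form $z\mapsto z(t_0)$. It gives a field $v:K\to V$, tangent to $\partial K$, with
$$\operatorname{var}_{\Pi_m}\xi(t_0)=\mathbb E\,v(t_0),\qquad \mathbb E\|v\|^2+\mathbb E\|\nabla v\|_{\rm HS}^2\le C.\tag{4}$$
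Here $v(t)$ is the coordinate of the field at the knot $t$. Define
$$F(t)=18+\sum_i(t_i+t_i^2),\qquad w=\frac{Fv^2}{1+\|v\|^2},\qquad G=\min_{t\in Q\cap T_m}\frac{v(t)^2}{1+\|v\|^2}.$$
The field $w$ takes values in $V$. By (2), $w$ and $G$ are bounded Lipschitz functions of $v$, uniformly in $m$ and $Q$. Their $H^1(\pi)$ norms are therefore at most $C$.

On each facet of $K$, the linear form defining the active constraint vanishes on $v$. There are three kinds of facet.

- If a bound is active at $t$, then $v(t)=0$. Hence $w(t)=0$ and $\langle w,\mathbf n\rangle=0$.
- If $D_i^1\xi(t)=0$, then $v(t+e_i/m)=v(t)$. Hence $D_i^1(Fv^2)(t)=v(t)^2D_i^1F(t)\ge v(t)^2$.
- If $D_i^2\xi(t)=0$, then $v(t\pm e_i/m)=a\pm s/m$ with $a=v(t)$ and some $s\in\mathbb R$. Hence
$$D_i^2(Fv^2)(t)=2a^2+4as(1+2t_i)+2s^2\big(F(t)+m^{-2}\big)\ge2a^2-12|as|+36s^2\ge v(t)^2.$$

In the last two cases, let $D$ be the active form and $\|D\|$ its norm on $V$. Then
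$$-\langle w,\mathbf n\rangle=\frac{Dw}{\|D\|}\ge\frac{v(t)^2}{(1+\|v\|^2)\,\|D\|}.\tag{5}$$

**Step 3: many short chords.** Relabel the variables so that $1\in I_\kappa$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Let $\tau\le\delta/4$ be a positive multiple of $1/m$. Let $b_1,\dots,b_N\in V$ be the vectors
$$t\mapsto m^{-\kappa}\chi\big(m(t_1-s_1)\big)\prod_{i\ge2}\chi\big((t_i-s_i)/\tau\big),$$
where $s$ runs over the points of $m^{-1}\mathbb Z\times(\tau\mathbb Z)^{d-1}$ in the cube of side $\delta/2$ centred at $x$. Their supports are disjoint, and $N\asymp\delta^dm\tau^{1-d}$.

For the isotropic type, take $\tau=1/m$ and put $\Lambda=m$. For the product type, put $\Lambda=m\tau^{1-d}$ and choose $\tau$ so that $\Lambda\asymp m^\beta$. This is possible because $1\le\beta\le d$. Lemma A.4(c) gives
$$\Big\|\sum_ja_jb_j\Big\|^2\le Cm^{-2\kappa}\Lambda^{2\nu}\sum_ja_j^2.\tag{6}$$
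For fixed $\delta$, we have $N\asymp m^\beta$, and the factor in (6) is bounded since $\nu\le\kappa$.

For $z\in K$, let $L_j(z)$ be the length of the interval $\{a:z+ab_j\in K\}$. Let $s$ be the centre of $b_j$ and put $\xi=\xi^0+z$. The constraints next to $s$ give
$$L_j\le D_1^1\xi(s-\tfrac{e_1}m)+D_1^1\xi(s)\quad(\kappa=1),\qquad L_j\le D_1^2\xi(s)+D_1^2\xi(s+\tfrac{e_1}m)\quad(\kappa=2).$$
The sums over $s_1$ telescope. They are at most $Cm$, because $\xi$ is bounded near $x$ and, in the convex case, so are its slopes in the first variable. Thus $\sum_jL_j\le CN/\delta$. With $R=2C/\delta$, at least half of the $L_j(z)$ are at most $R$, for every $z\in K$.

**Step 4: comparison of the boundary terms.** We claim that
$$G\sum_j|\langle b_j,\mathbf n\rangle|\le-4\langle w,\mathbf n\rangle\qquad\text{on }\partial K.$$
Suppose a bound is active at $t$. The right side is zero. The left side is zero too, since $G=0$ if $t\in Q$, and all the $b_j(t)$ vanish otherwise. Suppose instead that a difference $D$ based at $t$ is active. Then $\sum_j|Db_j|\le4$, and this sum vanishes unless $t\in Q$. The claim follows from (5).

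Apply Lemma A.3 to each $b_j$ and sum. By (6), $\sum_j|\langle\nabla G,b_j\rangle|\le C\sqrt N\,\|\nabla G\|$. The claim and (3) then give
$$N\,\mathbb EG\le CR\exp\Big(\frac{R^2}8\max_j\|b_j\|^2\Big)\Big(m^{\beta/2}(\log m)^C+\sqrt N\Big).\tag{7}$$
Hence $\mathbb EG\to0$ for fixed $\delta$. By (2), $|v(t_0)|\le\sqrt{G(1+\|v\|^2)}+C\delta^\alpha\|v\|$. So (4) yields
$$\operatorname{var}_{\Pi_m}\xi(t_0)\le C\sqrt{\mathbb EG}+C\delta^\alpha.\tag{8}$$
These bounds are uniform in $t_0\in Q$, and $Y_m(x)$ is a convex combination of such $\xi(t_0)$. Letting $m\to\infty$ and then $\delta\to0$ proves that the variance vanishes.

Finally, let $\nu<\kappa$ and take $\delta=m^{-\varepsilon}$. For the product type with $d\ge2$, choose instead $\Lambda\asymp m^{\beta'}$ with $\max(1,\beta/2)<\beta'<\beta$. The factor in (6) is now a negative power of $m$. For small $\varepsilon$, we have $\tau\le\delta/4$ and the exponential in (7) is bounded. Then (7) and (8) give a polynomial rate. ∎

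The collapse persists when parameters are estimated or observations are noisy.

**Corollary 3.2.** *Assume Condition 2.2 with $\nu\le\kappa$, and let $x\in\mathcal O$.*

*(a) The convergence in Theorem 3.1(ii) is uniform over variances $\sigma^2\in(0,\sigma_1^2]$ and length-scales in a compact subset of $(0,\infty)^d$. It therefore holds with any estimator ranging in such a set, including the constrained maximum likelihood estimator.*

*(b) Suppose that $\ell,u$ are finite and the observations carry independent Gaussian errors of fixed positive variance. Then the posterior variance at $x$ tends to zero, and so does the difference between the posterior mean and the constrained prior mean.*

*Proof.* The constants in the proof above are uniform when $\sigma\ge\sigma_0>0$. When $\sigma<\sigma_0$, the variance is at most $\sigma_0^2$ by Lemma A.1. This proves (a). In (b), the likelihood lies between two positive constants on $\mathcal E$. The posterior is thus at most a constant times the constrained prior, to which Theorem 3.1(ii) applies with $n=0$. ∎

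## 4 The limit under convexity constraints

Let $d=1$ and impose convexity only. Suppose that $0=x_1<\dots<x_n=1$ with $n\ge3$. For $1<i<n$, let $B_i$ be the piecewise linear function on the design with $B_i(x_j)=\mathbf 1_{i=j}$, and put
$$c_i=\frac{y_{i+1}-y_i}{x_{i+1}-x_i}-\frac{y_i-y_{i-1}}{x_i-x_{i-1}}>0.$$
In this section and the next, $\mathcal P_m$ is the polytope of vectors that satisfy (1) and interpolate the data. Its uniform law is $U_m$.

**Theorem 4.1.** *There is a unique $\lambda=\sum_i\lambda_iB_i$ with all $\lambda_i>0$ and $\int_0^1B_i/\lambda=c_i$. Let $f^*$ solve*
$$(f^*)''=1/\lambda,\qquad f^*(0)=y_1,\qquad f^*(1)=y_n.$$
*For every kernel satisfying Condition 2.3 and every $\varepsilon>0$,*
$$\Pi_m\big(\|Y_m-f^*\|_\infty>\varepsilon\big)\le Ce^{-cm}.$$

The function $f^*$ maximises the Burg entropy $\int\log f''$ among convex interpolants. Indeed, $\int\log(\lambda f'')\le\int\lambda f''-1\le\sum_i\lambda_ic_i-1=0$. The comparison with exponential variables in the proof is classical in maximum entropy methods (Gamboa and Gassiat, 1997).

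*Proof.* The function $\sum_i\lambda_ic_i-\int\log\lambda$ is strictly convex, coercive and lower semicontinuous on $[0,\infty)^{n-2}$. At a point where it is finite and $\lambda_i=0$, its $i$th derivative is $c_i-\int B_i/\lambda=-\infty$. Its minimiser is therefore interior. This gives the existence and uniqueness of $\lambda$. Put $S^*=1-\int\log\lambda$.

Use the coordinates $z=D_1^2\xi$ at the interior knots. Then $\mathcal P_m$ is given by $z\ge0$ and
$$C_i(z):=m^{-1}\sum_tB_i(t)z(t)=c_i\qquad(1<i<n).$$
With $G_x(t)=\min(x,t)(1-\max(x,t))$, we have
$$Y_m(x)=(1-x)y_1+xy_n-m^{-1}\sum_tG_x(t)z(t).$$
We measure volume on $\mathcal P_m$ in the coordinates $z(t)$ with $t$ outside the design. The remaining coordinates $z(x_i)\ge0$ are then slack variables.

*Upper bound.* Let $\mathbb Q$ make the free coordinates independent and exponential, with rates $\lambda(t)$. On $\mathcal P_m$ its density is at least $e^{-m\sum_i\lambda_ic_i}\prod_t\lambda(t)=e^{-mS^*+o(m)}$. Thus
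$$\operatorname{vol}(A)\le e^{mS^*+o(m)}\,\mathbb Q(A)\qquad(A\subset\mathcal P_m).\tag{9}$$
If $b$ is continuous and $b/\lambda$ is bounded, Bernstein's inequality shows that $m^{-1}\sum b(t)z(t)$, summed over the free coordinates, concentrates exponentially at $\int b/\lambda$ under $\mathbb Q$. Taking $b=B_i$ shows that the $z(x_i)/m$ are small. Taking $b=G_x$ then gives
$$\operatorname{vol}\{z\in\mathcal P_m:|Y_m(x)-f^*(x)|>\varepsilon\}\le e^{mS^*-cm}.\tag{10}$$

*Lower bound.* Fix $\theta>0$, and choose $\theta'>0$ with $\int B_i/(\lambda+\theta)\le c_i-2\theta'$ for all $i$. At every interior knot put $z(t)=E_t/(\lambda(t)+\theta)$, where the $E_t$ are independent standard exponentials. Consider the event
$$A=\Big\{\max_tE_t\le M_0,\quad \sum_tE_t\ge(1-\theta)m,\quad C_i(z)\le c_i-\theta'\ \text{ for all }i\Big\}.$$
For large $M_0$ its probability is at least $e^{-\theta m}$: condition on the first requirement and apply the law of large numbers. Bounding the density of $z$ on $A$ shows that its volume in $\mathbb R^{m-1}$ is at least
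$$\exp\Big\{m\Big(1-2\theta-\int\log(\lambda+\theta)\Big)+o(m)\Big\}.$$
By Fubini's theorem, some slice $A\cap\{C_i(z)=c_i'\text{ for all }i\}$ satisfies the same bound.

The vector $(c_i-c_i')$ lies in a fixed compact subset of the open orthant. It therefore equals $(C_i(z'))$ for some non-negative $z'$ bounded independently of $m$. To see this, combine normalised indicators of small fixed neighbourhoods of the $x_i$; their images under $(C_i)$ form a matrix close to the identity. Translating the slice by $z'$ moves it into $\mathcal P_m$. Since $\theta$ is arbitrary, for each $\eta>0$ there is $M$ such that
$$\operatorname{vol}\{z\in\mathcal P_m:z\le M\}\ge e^{m(S^*-\eta)}.\tag{11}$$

By (10) and (11), $Y_m(x)$ concentrates exponentially at $f^*(x)$ under $U_m$. By (9), (11) and Lemma B.1, the same holds under $\Pi_m$. As $Y_m$ is convex and $f^*$ is continuous on $[0,1]$, finitely many points $x$ control the uniform distance. ∎

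**Example 1.** Observe $x\mapsto x^2$ at $0,\frac12,1$, and use any Matérn 3/2 kernel. Then $\lambda=B_2$ and
$$f^*(x)=\tfrac x2\,(1+\log 2x)\qquad(0\le x\le\tfrac12).$$
The credible bands shrink to a curve that is negative on $(0,\frac1{2e})$ and has infinite slope at $0$. The modes have bounded norm $\|\cdot\|$, so their limit lies in the Sobolev space $H^2$ and has bounded slope. The bands therefore end up excluding the mode.

## 5 Monotonicity in multidimensional input spaces

Let $d\ge1$, let $\ell,u$ be finite, and take $I_1=\{1,\dots,d\}$ and $I_2=\emptyset$. "Monotone" will mean non-decreasing in each variable.

For $p\in[0,\infty)^d$, let $A_r(p,\varepsilon)$ be the set of monotone arrays $z$ on $\{1,\dots,r\}^d$ with $|z(j)-p\cdot j|\le\varepsilon r$ for all $j$. Define
$$s(p,\varepsilon)=\limsup_{r\to\infty}r^{-d}\log\operatorname{vol}A_r(p,\varepsilon),\qquad s(p)=\inf_{\varepsilon>0}s(p,\varepsilon).$$
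The definition shows that $s$ is monotone and upper semicontinuous, and that $s(ap)=s(p)+\log a$. Moreover,
$$\log\min_ip_i\le s(p)\le1+\log\min_ip_i.$$
For the lower bound, perturb each value $p\cdot j$ within an interval of length $\min_ip_i$. For the upper bound, keep only the order along lines in one direction. When $d=1$, the law of large numbers for order statistics gives $s(p)=1+\log p$.

Let $\mathcal A$ be the set of monotone interpolants $f:\mathcal D\to[\ell,u]$ of the data, continuous or not. Monotone functions are differentiable almost everywhere (Chabrillac and Crouzeix, 1987). Thus $S(f)=\int_{\mathcal D}s(\nabla f)\in[-\infty,\infty)$ is well defined.

**Theorem 5.1.** *The functional $S$ has a maximiser $f^*$ on $\mathcal A$, unique up to null sets. For every kernel satisfying Condition 2.3 and every $\varepsilon>0$,*
$$\Pi_m\big(\|Y_m-f^*\|_{L^1}>\varepsilon\big)\le Ce^{-cm^d}.$$
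*The same bound holds for $U_m$.*

The volume estimates follow the general scheme of variational principles for random surfaces (Cohn et al., 2001; Sheffield, 2005). Uniqueness will come from a concentration bound, so we need no strict concavity of $s$.

*Proof.* In studying $U_m$ we may rescale $[\ell,u]$ to $[0,1]$. Under $U_m$, the free coordinates are independent uniform variables, conditioned on order relations among themselves and with the $y_i$. Write $\xi(t)=\Phi(Z_t)$, where $\Phi$ is the standard normal distribution function. Order relations are preserved, so $Z$ is a standard Gaussian vector conditioned on a polyhedron.

Such a law is the image of the standard Gaussian law under a 1-Lipschitz map (Caffarelli, 2000). Gaussian concentration therefore gives
$$U_m\Big(\Big|\sum_ta_t\big(\xi(t)-\mathbb E_{U_m}\xi(t)\big)\Big|>\varepsilon\Big)\le2\exp\Big(-\varepsilon^2\Big/\sum_ta_t^2\Big).$$

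Partition $\mathcal D$ into $J^d$ equal cubes. A function in $\mathcal A$ is within $d/J$, in $L^1$, of the step function formed by its averages on these cubes. This follows by summing oscillations along diagonals. Each average of $Y_m$ is a linear form in $\xi$ with coefficients $O(m^{-d})$. Writing $f_m=\mathbb E_{U_m}Y_m\in\mathcal A$, we obtain
$$U_m\big(\|Y_m-f_m\|_{L^1}>\varepsilon\big)\le Ce^{-cm^d}.\tag{12}$$
The same approximation shows that $\mathcal A$ is totally bounded in $L^1$. It is also closed, since a pointwise upper limit of elements of $\mathcal A$ belongs to $\mathcal A$. So it is compact.

For $A\subset\mathcal P_m$, let $|A|$ be its volume in the free coordinates $m\xi(t)$. Choose a subsequence along which $m^{-d}\log|\mathcal P_m|$ tends to its upper limit and $f_m$ tends to some $f^*\in\mathcal A$. By (12) and Lemma B.2, every $f\in\mathcal A$ satisfies
$$S(f)\le\liminf m^{-d}\log|\mathcal P_m|\le\limsup m^{-d}\log|\mathcal P_m|\le S(f^*).$$
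So $f^*$ is a maximiser, and $m^{-d}\log|\mathcal P_m|\to S(f^*)\ge S(g)>-\infty$.

Now let $f$ be any maximiser. By Lemma B.2(b), each $L^1$ neighbourhood of $f$ has $U_m$-probability $e^{-o(m^d)}$. Together with (12), this forces $f_m\to f$ along the whole sequence. We obtain uniqueness and the bound for $U_m$. Lemma B.2(b) also verifies the hypothesis of Lemma B.1, which transfers the bound to $\Pi_m$. ∎

**Example 2.** Let $d=1$, with both end points observed, so that the bounds are redundant. By Jensen's inequality, $f^*$ is the piecewise linear interpolant of the data. Monotone Kriging with any Matérn kernel of smoothness $\nu<1$ thus tends to linear interpolation with zero uncertainty.

**Example 3.** Take $n=0$, $[\ell,u]=[0,1]$ and $r=m+1$. Under $U_m$, the ranks of the $\xi(t)$ form a uniform linear extension of $\{1,\dots,r\}^d$, that is, a uniform standard Young tableau of cubical shape. The sorted values are uniform order statistics (Stanley, 1986). Hence the tableau, divided by $r^d$, converges to $f^*$ in $L^1$ in probability. The number of tableaux is $(r^d)!\operatorname{vol}\mathcal P_m$, so its logarithm equals
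$$(d-1)\,r^d\log r+\big(S(f^*)-1\big)r^d+o(r^d).$$
For $d=2$, the limit shape is that of Pittel and Romik (2007); see Sun (2018) for a planar variational principle. A bounded monotone prior on the square with the isotropic exponential kernel therefore collapses on the Pittel–Romik surface.

## 6 Conclusions

For Matérn-type kernels, the number of knots is a purely numerical parameter when $\nu>\kappa$. When $\nu\le\kappa$, refinement removes the posterior uncertainty, and a bounded model eventually ignores noisy observations. Convergence of the mode does not detect this. Among the usual Matérn kernels, monotonicity requires at least $\nu=3/2$, and convexity at least $\nu=5/2$.

Some questions remain. For the kernels that satisfy Condition 2.2 with $\nu\le\kappa$ but not Condition 2.3, we proved the collapse without identifying a limit of the mean. The same is true of convexity when $d\ge2$. We have not determined the exact size of the fluctuations, and we have only treated regular grids that contain the design.

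## Appendix A. Gaussian measures on polyhedra

In Lemmas A.1–A.3, $K$ is a polyhedron with non-empty interior in a Euclidean space $V$. The law $\pi=\gamma(\cdot\mid K)$ has density $\varrho$ and mean $\mu$, and $Z\sim\pi$. The space $H^1(\pi)$ consists of the functions that lie in $L^2(\pi)$ together with their weak gradient. Restrictions of $C_c^\infty(V)$ functions are dense in it. Boundary values are traces, and boundary integrals use surface measure.

The first lemma applies the standard Neumann method (see Kolesnikov and Milman, 2017).

**Lemma A.1.** *For $a\in V$, there is $v\in H^1(\pi;V)$ with $\langle v,\mathbf n\rangle=0$ on $\partial K$ such that*
$$\mathbb E\langle v,\nabla f\rangle=\operatorname{cov}(\langle a,Z\rangle,f(Z))\quad\text{for all }f\in H^1(\pi),$$
$$\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_{\rm HS}^2\le\operatorname{var}\langle a,Z\rangle\le\|a\|^2.$$

*Proof.* Exhaust the interior of $K$ by smooth bounded convex domains $K_j$, with Gaussian barycentres $\mu_j$. Solve
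$$\Delta\psi_j-\langle z,\nabla\psi_j\rangle=-\langle a,z-\mu_j\rangle$$
on $K_j$, with zero normal derivative. In the weighted Reilly formula (Ma and Du, 2010), the boundary term is non-negative by convexity. The formula thus gives
$$\int_{K_j}\big(\|\nabla\psi_j\|^2+\|\nabla^2\psi_j\|_{\rm HS}^2\big)\,d\gamma\le\int_{K_j}\langle a,z-\mu_j\rangle^2\,d\gamma.$$
Extend $\nabla\psi_j$ and $\nabla^2\psi_j$ by zero, and take weak limits in $L^2(\pi)$ along a subsequence. The limits are a field $v$ and its gradient, and they obey the first stated bound.

The covariance identity passes to the limit for $f\in C_c^\infty(V)$, and extends by density. Test functions supported inside $K$ give $\operatorname{div}(\varrho v)=-\langle a,z-\mu\rangle\varrho$. Green's formula then shows that the normal trace vanishes. Finally,
$$\operatorname{var}\langle a,Z\rangle=\mathbb E\langle v,a\rangle\le\|a\|\,(\operatorname{var}\langle a,Z\rangle)^{1/2}.\qquad∎$$

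**Lemma A.2.** *Suppose that $K\supset h+B$ with $B$ symmetric and convex, and put $\varphi=-\log\gamma(B/2)$. Every bounded $w\in H^1(\pi;V)$ satisfies*
$$\Big(\int_{\partial K}\langle w,\mathbf n\rangle\varrho\Big)^2\le\big(\|h\|^2+4\varphi\big)\big(\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_{\rm HS}^2\big).$$

*Proof.* Let $(a_i)$ be an orthonormal basis, let $v_i$ be the corresponding fields from Lemma A.1, and put $w_i=\langle w,a_i\rangle$. Green's formula gives
$$\int_{\partial K}\langle w,\mathbf n\rangle\varrho=\mathbb E\big[\operatorname{div}w-\langle Z,w\rangle\big]=-\langle\mu,\mathbb Ew\rangle+\sum_i\mathbb E\langle a_i-v_i,\nabla w_i\rangle.$$
As in the Stein kernel bound of Courtade et al. (2019), expanding the square gives $\mathbb E\|a_i-v_i\|^2\le1-\operatorname{var}\langle a_i,Z\rangle$. Put $\mathcal I=\dim V-\operatorname{tr}\operatorname{cov}Z\ge0$. By the Cauchy–Schwarz inequality, it suffices to show that $\|\mu\|^2+\mathcal I\le\|h\|^2+4\varphi$.

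The function $s\mapsto\log\gamma(\mu+s(K-\mu))$ is concave, by log-concavity of $\gamma$. Its derivative at $1$ is $\mathcal I$. Therefore
$$\mathcal I/2\le\log\gamma(K)-\log\gamma\big(\tfrac12(\mu+K)\big).$$
Jensen's inequality gives $e^{\|\mu\|^2}\le\mathbb Ee^{\langle\mu,Z\rangle}\le e^{\|\mu\|^2/2}/\gamma(K)$, so $\log\gamma(K)\le-\|\mu\|^2/2$. Since $B$ is symmetric,
$$\gamma\big(\tfrac12(\mu+K)\big)\ge\gamma\big(\tfrac12(\mu+h)+\tfrac12B\big)\ge e^{-\|\mu+h\|^2/8-\varphi}.$$
These three bounds give $\|\mu\|^2+2\mathcal I\le\|h\|^2+4\varphi$. ∎

**Lemma A.3.** *Let $b\in V\setminus\{0\}$, and let $L(z)$ be the length of $\{a:z+ab\in K\}$. For $0\le G\in H^1(\pi)$ and $R>0$,*
$$\mathbb E\big[G\mathbf 1_{L\le R}\big]\le Re^{R^2\|b\|^2/8}\Big(\int_{\partial K}G\,|\langle b,\mathbf n\rangle|\,\varrho+\mathbb E|\langle\nabla G,b\rangle|\Big).$$

*Proof.* By cut-off and density, we may take $G$ Lipschitz. Parametrise a chord with $L\le R$ by $a\in[0,L]$, oriented so that $\varrho(0)\ge\varrho(L)$. Along it, $\log\varrho$ is a non-increasing affine function plus $\|b\|^2a(L-a)/2$. Hence $\varrho(a')\le e^{R^2\|b\|^2/8}\varrho(a)$ whenever $a'\ge a$. Using $G(a')\le G(0)+\int_0^{a'}|G'|$, we get
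$$\int_0^LG\varrho\le Re^{R^2\|b\|^2/8}\Big(G(0)\varrho(0)+\int_0^L|G'|\varrho\Big).$$
Integrating over the chords parallel to $b$ gives the result. ∎

**Lemma A.4.** *Under Condition 2.2, in the notation of Section 3:*

*(a) the bounds (2) hold, and a fixed smooth function has bounded norm;*

*(b) $-\log\gamma(B/2)\le m^\beta(\log m)^C$;*

*(c) the bound (6) holds.*

*Proof.* (a) Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, so that $\|f\|_{\mathcal H}^2$ is a constant multiple of $\int|\hat f|^2/\hat k$. Then $\|v\|$ is the least $\mathcal H$-norm of a function equal to $v$ on $T_m$. The space $\mathcal H$ contains $C_c^\infty(\mathbb R^d)$, which gives the last assertion.

We have $\hat k*\hat k\le C\hat k$. For the isotropic type, this holds because one of $\omega'$ and $\omega-\omega'$ has norm at least $|\omega|/2$. For the product type, apply the same argument to each factor. By the Cauchy–Schwarz inequality,
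$$|\hat f*\hat f_1|^2\le(\hat k*\hat k)\cdot\big((|\hat f|^2/\hat k)*(|\hat f_1|^2/\hat k)\big).$$
Hence $\|ff_1\|_{\mathcal H}\le C\|f\|_{\mathcal H}\|f_1\|_{\mathcal H}$. The other two bounds in (2) follow from the reproducing property and the Hölder continuity of $k$.

(b) Put $\varepsilon=cm^{-\kappa}/2$. Anderson's inequality says that increasing the covariance of a centred Gaussian vector lowers the probability of any symmetric convex set. It therefore suffices to bound $P(\max_{T_m}|Y|\le\varepsilon)$ from below. By Šidák's inequality this is at least the product of the marginal probabilities, hence at least $(c\varepsilon)^{(m+1)^d}$. This settles the case $\beta=d$.

Otherwise $\beta=\kappa/\nu$, and Anderson's inequality reduces us to an exact product of Matérn kernels. In dimension one, the Kriging variance on $[0,1]$ given the grid of mesh $2^{-j}$ is at most $C2^{-2\nu j}$ (Wu and Schaback, 1993). Successive conditioning thus writes the kernel as $\sum_{j\ge0}k_j$, where $k_j$ has rank $O(2^j)$ and $k_j(t,t)\le C2^{-2\nu j}$.

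Expand the product kernel and split it according to whether $j_1+\dots+j_d\le J$. This writes $Y$ as an independent sum $Y'+Y''$. The process $Y'$ has rank $M\le CJ^d2^J$, and $\operatorname{var}Y''(t)\le CJ^d2^{-2\nu J}$.

Take $2^J\asymp m^{\kappa/\nu}(\log m)^{C'}$ with $C'$ large. A union bound gives $P(\max_{T_m}|Y''|\le\varepsilon/2)\ge1/2$. Also $|Y'|\le C|W|$ for a standard Gaussian vector $W\in\mathbb R^M$. So $P(\max_{T_m}|Y'|\le\varepsilon/2)\ge(c\varepsilon/\sqrt M)^M$, and (b) follows.

(c) Take disjointly supported translates of a fixed smooth bump on $\mathbb R^{d'}$, dilated to width $\tau\le1$. Their combination with coefficients $a_j$ has squared $H^s$ norm at most $C\tau^{d'-2s}\sum_ja_j^2$. This is immediate for integer $s\ge0$, and follows for real $s\ge0$ by interpolation.

For the isotropic type, take $d'=d$ and $s=\nu+d/2$. For the product type, take $d'=1$ and $s=\nu+1/2$ in each variable, and multiply the operator norms. ∎

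## Appendix B. Comparison with the uniform law

**Lemma B.1.** *Assume Condition 2.3, in the setting of Section 4 or Section 5. Suppose that for each $\eta>0$ there is $M$ such that $U_m(\max_{i,t}D_i^\kappa\xi(t)\le M)\ge e^{-\eta m^d}$ for large $m$. Then $\Pi_m\le e^{o(m^d)}U_m$.*

*Proof.* The density of $\Pi_m$ with respect to $U_m$ is $e^{-\|\xi\|^2/2}/\mathbb E_{U_m}e^{-\|\xi\|^2/2}$. It thus suffices to show that $\|\xi\|^2=o(m^d)$ uniformly on the stated event.

The elements of $\mathcal P_m$ are uniformly bounded. Extend $\xi$ to $m^{-1}\mathbb Z^d$, by projection on $\mathcal D$ when $\kappa=1$ and linearly when $\kappa=2$. Then multiply by a fixed smooth cut-off equal to one on $\mathcal D$. The extension has bounded support, bounded values and bounded differences $D_i^\kappa$.

Let $f$ be its interpolant with spectrum in $[-\pi m,\pi m]^d$. On that set, $|\omega_i|\le\frac\pi2m|e^{\mathrm i\omega_i/m}-1|$. Parseval's identity therefore gives $\int(1+|\omega|^{2\kappa})|\hat f|^2\le C$. By Condition 2.3,
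$$\|\xi\|^2\le\|f\|_{\mathcal H}^2\le C\sup_{|\omega|_\infty\le\pi m}\frac1{(1+|\omega|^{2\kappa})\,\hat k(\omega)}=o(m^d).\qquad∎$$

**Lemma B.2.** *In the setting of Section 5 with $[\ell,u]=[0,1]$, let $f\in\mathcal A$. Put $\mathcal P_m(f,\eta)=\{\xi\in\mathcal P_m:\|Y_m-f\|_{L^1}<\eta\}$.*

*(a) $\lim_{\eta\to0}\limsup_m m^{-d}\log|\mathcal P_m(f,\eta)|\le S(f)$.*

*(b) For each $\eta>0$ there is $M$ such that*
$$\liminf_m m^{-d}\log\big|\{\xi\in\mathcal P_m(f,\eta):\max_{i,t}D_i^1\xi(t)\le M\}\big|\ge S(f)-\eta.$$

*Proof of (a).* Fix $\delta\in(0,1)$ and $M_0>0$. The function $s_0=\max(s(\nabla f),-M_0)$ is integrable. Almost every $x$ is a Lebesgue point of $s_0$ and a point of differentiability of $f$. At such a point, choose $\varepsilon$ with $s(\nabla f(x),3\varepsilon)\le s_0(x)+\delta$.

Every small enough cube $Q$ centred at $x$, of side $b$, then has two properties:

- on the doubled cube, $f$ is within $\varepsilon b$ of its tangent affine function $f_Q$ at $x$;
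- the average of $s_0$ on $Q$ is within $\delta$ of $s_0(x)$.

By Vitali's theorem, finitely many disjoint such cubes, avoiding the design, cover all but measure $\delta$ of $\mathcal D$.

For small $\eta$, every monotone function within $\eta$ of $f$ in $L^1$ is within $2\varepsilon b$ of $f_Q$ on each $Q$. Indeed, its value at a point lies between its averages over small cubes just below and just above that point. So, on a cube of $r=\lfloor mb\rfloor$ knots per side in $Q$, the array $m\xi$ lies in a fixed translate of $A_r(\nabla f_Q,3\varepsilon)$.

At most $(\delta+o(1))m^d$ free knots remain. If $j$ of them lie on one line in the first direction, their values are ordered. They contribute a volume of at most $m^j/j!\le\delta^{-j}e^{\delta m}$. Multiplying all these bounds gives
$$\limsup_m m^{-d}\log|\mathcal P_m(f,\eta)|\le\int_{\bigcup Q}s_0+3\delta+\delta\log(1/\delta).$$
Let $\delta\to0$, and then $M_0\to\infty$. ∎

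*Proof of (b).* We may assume that $S(f)>-\infty$. Choose $c_0>0$ with $c_0\le g\le1-c_0$ and $\partial_ig\ge c_0$ on $\mathcal D$. Fix $\theta\in(0,1)$, and put $c_1=\theta c_0$ and $f_1=(1-\theta)f+\theta g$. Then $S(f_1)\ge S(f)+\log(1-\theta)$, the function $s(\nabla f_1)$ is integrable, and
$$f_1(x')-f_1(x)\ge c_1|x'-x|_1\qquad\text{for }x\le x'.$$

*Affine pieces.* Fix a small $\delta>0$. As in (a), cover all but measure $\delta$ by finitely many disjoint closed cubes $Q$ that avoid the design. Writing $b_Q$ for the side and $f_Q$ for the tangent to $f_1$ at the centre, we can require
$$\sup_Q|f_1-f_Q|\le c_1\delta b_Q/8,\qquad \int_Q|s(\nabla f_1)-s(\nabla f_Q)|\le\delta b_Q^d.$$
Shrink each cube about its centre by the factor $1-\delta$. Call the shrunken cubes and the design points *pieces*. Let $f_2$ equal $f_Q$ on each shrunken cube and $y_i$ at $x_i$.

If $x\le x'$ lie in different pieces, then $f_2(x)<f_2(x')$. This is because the increase of $f_1$ across the removed margins exceeds the approximation errors. Put $q(x)=\sum_i\max(x_i,0)$. By compactness there are $M,c_2>0$ such that
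$$f_2(x)-f_2(x')\le Mq(x-x')-c_2\qquad\text{for }x,x'\text{ in different pieces}.\tag{13}$$

*Blocks.* Let $\varepsilon=c_1\delta/2$. For each $Q$, fix $r\ge1/\delta$ with
$$\operatorname{vol}A_r(\nabla f_Q,\varepsilon)\ge\exp\{r^d(s(\nabla f_Q)-\delta)\}.$$
Fill the shrunken cube with blocks of $r^d$ knots, separated by gaps of $\lceil\delta r\rceil$ knots. On each block, let $\zeta$ be any monotone array with $|\zeta-f_Q|\le\varepsilon r/m$. Put $\zeta(x_i)=y_i$.

After enlarging $M$, independently of $m$, all assigned knots satisfy
$$\zeta(t)-\zeta(t')\le Mq(t-t').$$
Across pieces, this follows from (13) for large $m$. Within a piece and for $t\le t'$, it holds because $\zeta$ is monotone on blocks and $f_Q$ rises by at least $2\varepsilon r/m$ across a gap. For the other pairs in a piece, it holds because $q(t-t')\ge1/m$.

*Extension.* Extend $\zeta$ to all knots by
$$\zeta(t)=\min\Big\{1,\ \min_{t'\text{ assigned}}\big[\zeta(t')+Mq(t-t')\big]\Big\}.$$
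The extension is monotone, takes values in $[0,1]$, and has $D_i^1\zeta\le M$. Put $\xi=(1-\theta)\zeta+\theta g+\zeta'$, where $\zeta'$ vanishes at the assigned knots and takes arbitrary values in $[0,c_1/m]$ at the others.

Then $\xi\in\mathcal P_m$, and its differences are bounded independently of $m$. The blocks occupy a fraction $1-O(\delta)$ of each $Q$, so $\|Y_m-f\|_{L^1}\le2\theta+O(\delta)+o(1)$. By Fubini's theorem, the set $A$ of vectors so obtained satisfies
$$|A|\ge(1-\theta)^{(m+1)^d}\,c_1^{O(\delta)m^d}\prod_{\rm blocks}\operatorname{vol}A_r(\nabla f_Q,\varepsilon).$$
Hence $\liminf m^{-d}\log|A|\ge S(f)+2\log(1-\theta)$, up to an error that vanishes with $\delta$ for fixed $\theta$. Choosing $\theta$ and then $\delta$ small proves (b). ∎

## References

- Bachoc, F., Lagnoux, A. and López-Lopera, A. F. (2019). Maximum likelihood estimation for Gaussian processes under inequality constraints. *Electron. J. Stat.* 13.
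- Bachoc, F., López-Lopera, A. F. and Roustant, O. (2022). Sequential construction and dimension reduction of Gaussian processes under inequality constraints. *SIAM J. Math. Data Sci.* 4.
- Bay, X., Grammont, L. and Maatouk, H. (2016). Generalization of the Kimeldorf–Wahba correspondence for constrained interpolation. *Electron. J. Stat.* 10.
- Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Chabrillac, Y. and Crouzeix, J.-P. (1987). Continuity and differentiability properties of monotone real functions of several real variables. *Math. Programming Stud.* 30.
- Cohn, H., Kenyon, R. and Propp, J. (2001). A variational principle for domino tilings. *J. Amer. Math. Soc.* 14.
- Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55.
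- Gamboa, F. and Gassiat, E. (1997). Bayesian methods and maximum entropy for ill-posed inverse problems. *Ann. Statist.* 25.
- Jensen, A. K. (2026). Positive, monotone, and convex Gaussian process regression with Laplacian eigenfunctions. arXiv:2610.27177.
- Kolesnikov, A. V. and Milman, E. (2017). Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.* 27.
- López-Lopera, A. F., Bachoc, F., Durrande, N. and Roustant, O. (2018). Finite-dimensional Gaussian approximation with linear inequality constraints. *SIAM/ASA J. Uncertain. Quantif.* 6. arXiv:1710.07453.
- Ma, L. and Du, S.-H. (2010). Extension of Reilly formula with applications to eigenvalue estimates for drifting Laplacians. *C. R. Math.* 348.
- Maatouk, H. and Bay, X. (2017). Gaussian process emulators for computer experiments with inequality constraints. *Math. Geosci.* 49.
- Pittel, B. and Romik, D. (2007). Limit shapes for random square Young tableaux. *Adv. Appl. Math.* 38.
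- Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.
- Roustant, O., Ginsbourger, D. and Deville, Y. (2012). DiceKriging, DiceOptim: two R packages for the analysis of computer experiments by Kriging-based metamodeling and optimization. *J. Stat. Softw.* 51.
- Sheffield, S. (2005). *Random Surfaces*. Astérisque 304.
- Stanley, R. P. (1986). Two poset polytopes. *Discrete Comput. Geom.* 1.
- Sun, W. (2018). Dimer model, bead model and standard Young tableaux: finite cases and limit shapes. arXiv:1804.03414.
- Wu, Z. and Schaback, R. (1993). Local error estimates for radial basis function interpolation of scattered data. *IMA J. Numer. Anal.* 13.
- Zhou, S., Ray, P., Pati, D. and Bhattacharya, A. (2020). Mass-shifting phenomenon of truncated multivariate normal priors. arXiv:2001.09391.
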